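\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\pmb{\beta}}
\newcommand{\hb}{\widehat{\pmb{\beta}}}
\newcommand{\bS}{\pmb{\Sigma}}
\newcommand{\bg}{\pmb{g}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bD}{\pmb{D}}
\newcommand{\bB}{\pmb{B}}
\newcommand{\bga}{\pmb{\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf The cost of imputation in semi-functional partial linear regression: exact $k$NN asymptotics for Gaussian curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
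\maketitle

\begin{abstract}
In semi-functional partial linear regression with missing responses, the $k$NN imputation, surrogate and inverse probability weighted estimators are all computed from a complete-case fit. We ask what the second stage does to the error of that fit when the functional covariate is infinite-dimensional. For every Gaussian covariate of infinite rank and smooth nonparametric components, we find the leading error terms of all four methods, with explicit constants. Imputation can turn a nearly root-$n$ estimator of the linear parameter into one that converges more slowly than any power of $n$, and marginal weighting does not prevent this. Moreover, the biases of the two stages do not add. For covariance eigenvalues $\lambda_j\sim cj^{-\nu}$ and responses missing completely at random, smoothing the fitted values again can reduce their bias if and only if $\nu$ is below the golden ratio.
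\end{abstract}

\section{Introduction}

We work with the semi-functional partial linear (SFPL) model
\begin{equation}\label{model}
Y=X^{\top}\bb+m(\cX)+\varepsilon,\qquad \E(\varepsilon|X,\cX)=0,
\end{equation}
in which $Y$ is real, $X\in\mathbb{R}^p$, and the curve $\cX$ belongs to an infinite-dimensional separable Hilbert space $\cH$. The vector $\bb$ and the operator $m$ are unknown. The response is recorded only when an indicator $\delta$ equals one, and it is missing at random (MAR):
\begin{equation}\label{MAR}
P(\delta=1|Y,X,\cX)=P(\delta=1|X,\cX).
\end{equation}
The data are $n$ independent copies of $(\delta Y,\delta,X,\cX)$.

The model is due to \citet{av06}. Its $k$NN ($k$-nearest neighbours) estimators were studied by \citet{lav20}, and kernel imputation under (\ref{MAR}) by \citet{lkvm19}. Building on the finite-dimensional work of \citet{ws07}, \citet{an26} introduced three $k$NN methods for the SFPL-MAR model: imputation, regression surrogate and inverse marginal probability weighting. Each fits the model to the complete cases, uses that fit to produce $n$ responses, and fits the model again. Their theorems give the three methods the same rates of convergence. They assume regularly varying small ball probabilities, which excludes every Gaussian law of infinite rank, and they choose the numbers of neighbours so that smoothing bias is negligible.

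For a scalar covariate, complete-case analysis can already be efficient \citep{kms12}. Imputation, on the other hand, is known to transmit smoothing error at first order when a mean or a treatment effect is estimated \citep{ai06,dh26}. So it is natural to ask whether the second stage improves or damages the fit from which it starts, and by how much, when $\cX$ is a process such as Brownian motion.

An answer requires the exact bias of one $k$NN smoother and of two composed smoothers. In $\mathbb{R}^d$ the bias is given by a second-order differential operator \citep{mack81,thj10}. For functional covariates there are bounds in terms of the radius of the neighbourhood \citep{kv13,cc20}. There is also the expansion of \citet{fmv07}, but its leading term is linear in the radius and vanishes for the smooth operators considered here. \citet{zkt26} study graph Dirichlet energies of Gaussian data using Gaussian weights of deterministic bandwidth, for which the local law is again Gaussian. None of these results identifies the bias of a $k$NN smoother in infinite dimension.

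We identify this bias for all Gaussian laws of infinite rank and draw three conclusions.
\begin{itemize}
\item The bias is an Ornstein--Uhlenbeck operator multiplied by an explicit scale $t$. For Brownian motion, $t\sim 9/(64\log^2(n/k))$. The complete-case and surrogate estimators of $\bb$ have errors of order $t^2$, and the other two have errors of order $t$ in general.
\item When $(X,\delta)$ is independent of the curve, the first two estimators converge at a polynomial rate, which can be made arbitrarily close to $n^{-1/2}$. The other two keep their error of order $t$.
\item The scale at a neighbour of a typical curve is smaller than the scale at the curve itself. This effect can outweigh the bias added by a second smoothing, and we find the sharp threshold for this to happen.
\end{itemize}
To our knowledge the expansions are new even when no response is missing.

The proofs draw on three existing ideas. Exponential tilting is the usual tool for small balls in Hilbert space; for balls with random centres see \citet{der03} and \citet{dl05}. Our integration by parts on a ball is a Gaussian version of the mean shift identity of \citet{fh75}. The tendency of nearest neighbours to be unusually central is known from work on hubness \citep{rni10}; see \citet{hs24} for hubs in functional data.

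Section \ref{main} contains the estimators, the assumptions, the results and some comments. Appendix \ref{app} contains the technical lemmas and the proofs.

\section{Estimators and main results}\label{main}

For $u=0,1,2$, let $K_u$ be a kernel and $k_u$ a number of neighbours. Let $H_{k,\chi}$ be the distance from $\chi$ to its $k$th nearest point among $\cX_1,\dots,\cX_n$. The $k$NN smoothers of a variable $V$ are
\[
W_uV(\chi)=\frac{\sum_{i=1}^nK_u(\|\cX_i-\chi\|/H_{k_u,\chi})V_i}{\sum_{i=1}^nK_u(\|\cX_i-\chi\|/H_{k_u,\chi})},
\qquad W^CV=\frac{W_0(\delta V)}{W_0\delta},
\]
with $0/0=0$. We write $\widetilde V_i=V_i-W_1V(\cX_i)$ and $\widetilde V_i^C=V_i-W^CV(\cX_i)$.

\subsection{Construction of the estimators}

The estimators are those of \citet{an26}. The complete-case fit is
\[
\hb^C=\Big(\sum_{i}\delta_i\widetilde X_i^C\widetilde X_i^{C\top}\Big)^{-1}\sum_{i}\delta_i\widetilde X_i^C\widetilde Y_i^C,
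\qquad \widehat m^C=W^C(Y-X^\top\hb^C).
\]
For $A\in\{I,R,IP\}$, the completed responses are
\[
Y_i^A=\widehat a_i\delta_iY_i+(1-\widehat a_i\delta_i)\big(X_i^\top\hb^C+\widehat m^C(\cX_i)\big).
\]
Here $\widehat a_i=1$ for imputation ($I$), $\widehat a_i=0$ for the surrogate method ($R$), and $\widehat a_i=1/W_2\delta(\cX_i)$ for inverse marginal probability weighting ($IP$). The second stage returns
\[
\hb^A=\Big(\sum_{i}\widetilde X_i\widetilde X_i^{\top}\Big)^{-1}\sum_{i}\widetilde X_i\widetilde{Y^A_i},
\qquad \widehat m^A=W_1(Y^A-X^\top\hb^A).
\]

\subsection{Assumptions}

Put $\Delta_1(\chi)=P(\delta=1|\cX=\chi)$, $\bg(\chi)=\E(X|\cX=\chi)$ and $\bg^C(\chi)=\E(X|\cX=\chi,\delta=1)$. Further, let
\[
\eta=X-\bg(\cX),\qquad \eta^C=X-\bg^C(\cX),\qquad \bS_0=\E(\delta\eta^C\eta^{C\top}),\qquad \bS_1=\E(\eta\eta^\top).
\]
Let $\Gamma$ be the covariance operator of $\cX$. We denote by $\cS$ the algebra of bounded differentiable functions $f:\cH\to\mathbb{R}$ with $\nabla f=\Gamma h_f$, where $h_f:\cH\to\cH$ is bounded and has a bounded, uniformly continuous Fr\'echet derivative.

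\medskip
\noindent(A1) The law of $\cX$ is $\mu=N(0,\Gamma)$. The operator $\Gamma$ has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

\noindent(A2) The functions $m$ and $\Delta_1$, and the components of $\bg$ and $\bg^C$, belong to $\cS$. Moreover, $\inf\Delta_1>0$.

\noindent(A3) Each $K_u$ is nonnegative, nonincreasing and Lipschitz on $[0,1]$, and zero elsewhere. Either $K_u(1)>0$, or $K_u'\le -c<0$ a.e.\ on $(0,1)$.

\noindent(A4) For each $u$, $k_u/n\to0$ and $k_u\ge n^{c}$ for some $c>0$.

\noindent(A5) All moments of $X$ and $\varepsilon$ are finite, and $\bS_0$ and $\bS_1$ are positive definite.

\begin{remark}
No rate of decay or regularity is imposed on the eigenvalues. The class $\cS$ contains $\chi\mapsto F(\Gamma\chi)$ for every bounded $F$ with three bounded derivatives, hence all such functions of finitely many principal component scores. Assumption (A4) covers the range $\sqrt n\ll k_u\ll n$ within which \citet{an26} work.
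\end{remark}

\subsection{Asymptotic results}

The shape of the errors is described by the operators
\[
\cL f(\chi)=\tfrac12\tr\nabla^2f(\chi)-\langle\chi,\Gamma^{-1}\nabla f(\chi)\rangle,
\qquad \cL^Cf=\cL f+\langle\nabla\log\Delta_1,\nabla f\rangle,
\]
which act on vectors componentwise. To describe the size of the errors, let $s_j(t)=\lambda_j/(\lambda_j+t)$ and
\[
\Phi(t)=\frac12\sum_{j}\Big\{\log\Big(1+\frac{\lambda_j}{t}\Big)-s_j(t)(1-s_j(t))\Big\},
\qquad J(t,t')=\frac12\sum_j s_j(t)^2s_j(t')(1-s_j(t')).
\]
With $L_u=\log(n/k_u)$, define three deterministic scales by
\begin{equation}\label{scales}
\Phi(t_0)=L_0,\qquad \Phi(t_1)=L_1,\qquad \Phi(t_*)-J(t_*,t_1)=L_0.
\end{equation}
We check in Section \ref{lemmas} that they are uniquely defined and that
\begin{equation}\label{slow}
t_u\to0,\qquad n^{\epsilon}t_u\to\infty\ \text{ for every }\epsilon>0\quad(u=0,1),\qquad e^{-1/4}t_0\le t_*<t_0 .
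\end{equation}
Finally, let $a=1$, $0$ or $1/\Delta_1$ according as $A=I$, $R$ or $IP$, and set
\[
\bD(\chi)=\Cov(X,\delta|\cX=\chi),\qquad
\bB=\bS_0^{-1}\E(\Delta_1\,\cL^C\bg^C\,\cL^Cm),\qquad
\bS_A=\bS_1-\E(a\delta\eta^C\eta^{C\top}).
\]
Inside expectations, functions on $\cH$ are evaluated at $\cX$.

The first theorem concerns the linear parameter.

\begin{theorem}\label{th1}
Under (A1)--(A5), the following hold for $A\in\{I,R,IP\}$.
\begin{itemize}
\item[(i)] $\hb^C-\bb=t_0^2\bB+o_P(t_0^2)$.
\item[(ii)] $\hb^A-\bb=-t_0\bS_1^{-1}\E(a\bD\,\cL^Cm)+o_P(t_0)+O_P(t_1^2)$.
\item[(iii)] If $A=R$, or if $\bD\equiv0$, then
\begin{align*}
\bS_1(\hb^A-\bb)={}&t_1^2\,\E(\cL\bg\,\cL m)+t_0^2\,\bS_A\bB\\
&-t_1(t_0-t_*)\,\E\{(1-a\Delta_1)\,\cL\bg\,\cL^Cm\}+o_P(t_0^2+t_1^2).
\end{align*}
\end{itemize}
\end{theorem}

The second theorem concerns the nonparametric component.

\begin{theorem}\label{th2}
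Under (A1)--(A5), with remainders measured in $L^2(\mu)$:
\begin{itemize}
\item[(i)] $\widehat m^C-m=t_0\cL^Cm+o_P(t_0)$.
\item[(ii)] $\widehat m^A-m=t_1\cL m+t_*(1-a\Delta_1)\cL^Cm+t_0\,\bg^\top\bS_1^{-1}\E(a\bD\,\cL^Cm)+o_P(t_0+t_1)$.
\end{itemize}
\end{theorem}

The next result shows how large the loss from imputation can be.

\begin{theorem}\label{th3}
Assume (A1)--(A5), let $(X,\delta)$ be independent of $\cX$, and put $k=\min_uk_u$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$, both $\hb^C-\bb$ and $\hb^R-\bb$ are $O_P(n^{\epsilon}k^{-1/2})$.
\item[(ii)] Both $(\hb^I-\bb)/t_0$ and $P(\delta=1)(\hb^{IP}-\bb)/t_0$ converge in probability to
\[
\tfrac12\Var(X)^{-1}\Cov(X,\delta)\,\E(\tr\nabla^2m).
\]
\end{itemize}
\end{theorem}

The surrogate method sees the responses only through the fitted values, and smooths these once more. The last theorem determines when this can improve the fit.

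\begin{theorem}\label{th4}
Assume (A1)--(A5) and $\lambda_j\sim cj^{-\nu}$ with $c>0$ and $\nu>1$. Put $\alpha=1/\nu$, and suppose that $(L_0/L_1)^\nu\to\zeta\in(0,\infty)$.
\begin{itemize}
\item[(i)] For $u=0,1$,
\[
t_u\sim c\left(\frac{\pi(1-\alpha^2)}{2L_u\sin(\pi\alpha)}\right)^{\nu}.
\]
Moreover $t_*/t_0\to\rho$, the unique positive solution of
\begin{equation}\label{rho}
(1+\alpha)(\rho^{-\alpha}-1)=\alpha^2(2-\alpha)\,\zeta\int_0^1\frac{v(1-v)\,dv}{\{(1-v)\rho+v\zeta\}^{1+\alpha}} .
\end{equation}
\item[(ii)] If $\delta$ is independent of $(X,\cX)$ and $\bB\ne0$, then, in probability,
\[
\frac{\|\widehat m^R-m\|_{L^2(\mu)}}{\|\widehat m^C-m\|_{L^2(\mu)}}\to\zeta+\rho,
\qquad
\frac{|\hb^R-\bb|}{|\hb^C-\bb|}\to1+\zeta(\zeta+\rho-1).
\]
\item[(iii)] If $\nu\ge(1+\sqrt5)/2$, both limits exceed $1$ for every $\zeta$. If $\nu<(1+\sqrt5)/2$, both are less than $1$ for all sufficiently small $\zeta$.
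\end{itemize}
\end{theorem}

\subsection{Some comments on the results}

\emph{Brownian motion.} Here $\lambda_j\sim(\pi j)^{-2}$, so $t_u\sim9/(64L_u^2)$, whatever the kernel. The $k$NN radius is of order $L_u^{-1/2}$ \citep{der03}. The bias is thus of the order of the fourth power of the radius, whereas in $\mathbb{R}^d$ it is of the order of the square. With $\delta\equiv1$, Theorems \ref{th1}(i) and \ref{th2}(i) give the leading errors of the estimators of \citet{lav20}.

\emph{The loss of rate.} Consider a randomized trial with treatment $X\in\{0,1\}$, a Brownian baseline curve, and response probabilities $\pi_0\neq\pi_1$ that depend only on the arm. Let $m(\chi)=\cos\langle\chi,e_1\rangle$ and $k_u=\lfloor n^{\omega}\rfloor$, with $0<\omega<1$. By Theorem \ref{th3}, the complete-case estimator has error $O_P(n^{-\omega/2+\epsilon})$, whereas
\[
(\log n)^2(\widehat\beta^I-\beta)\to-\frac{9\,e^{-\lambda_1/2}(\pi_1-\pi_0)}{128(1-\omega)^2}\quad\text{in probability}.
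\]
The imputed responses carry the smoothing bias, and one arm receives more of them than the other. Weights that depend only on $\cX$ cannot remove this imbalance. By (\ref{slow}), no undersmoothing within (A4) restores a polynomial rate.

\emph{When weighting works.} If $\delta$ is independent of $X$ given $\cX$, then $\bD=0$, and for $A=IP$ we also have $\bS_A=0$ and $a\Delta_1=1$. The weighted estimators then have the same leading errors as the full-data estimators with $k_1$ neighbours.

\emph{The biases do not add.} Let $\delta$ be independent of $(X,\cX)$. In this case \citet{an26} obtain the same limit law for their three estimators of $\bb$. In the setting of Theorem \ref{th4} with $k_0=k_1$, the leading errors, for both $\bb$ and $m$, are instead in the ratios
\[
C:IP:I:R\;=\;1\;:\;1\;:\;1+P(\delta=0)\rho\;:\;1+\rho .
\]
Additive biases would give $\rho=1$. For Brownian motion, (\ref{rho}) becomes $3(1-\sqrt\rho)(1+\sqrt\rho)^3=\sqrt\rho$, so $\rho\approx0.917$. The reason is that the $j$th standardized score of a neighbour of a typical curve has variance close to $1-s_j(t_1)(1-s_j(t_1))$. The second stage therefore evaluates the first fit at unusually central curves, where that fit is less biased.

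For fractional Brownian motion with Hurst index $H$ one has $\nu=2H+1$ \citep{bro03}, so the threshold in Theorem \ref{th4} is $H=(\sqrt5-1)/4$. The threshold determines the sign of the effect. Any gain is modest, since $\rho\ge e^{-1/4}$.

\emph{Scope.} The expansions use Gaussianity and the smoothness in (A2), and we do not claim them for merely H\"older operators. They are limit statements, and sampling noise may dominate the leading terms at moderate sample sizes.

\appendix
\section{Appendix: Proofs}\label{app}

We first study the local scale of a Gaussian ball, then expand the population smoothers, and finally compare them with the sample smoothers. The constants $c,C>0$ may change from line to line.

\subsection{Technical lemmas}\label{lemmas}

For $x\in\cH$ let $\xi_j(x)=\lambda_j^{-1/2}\langle x,e_j\rangle$ and
\[
N(t)=\sum_js_j(t)^2,\qquad Q_t(x)=\sum_js_j(t)^2\xi_j(x)^2,\qquad \Lambda(x)=1+\sup_{q\ge1}\frac1q\sum_{j\le q}\xi_j(x)^2 .
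\]
The function $N$ is decreasing, $N(t)\to\infty$ as $t\to0$, and $N(e^\epsilon t)\ge e^{-2\epsilon}N(t)$ for $\epsilon>0$. Abel summation gives $Q_t\le\Lambda N(t)$. Doob's inequality for reverse martingales gives $\Lambda\in L^2(\mu)$.

For a nonnegative sequence $v=(v_j)$ with $\sum_j\lambda_jv_j<\infty$, put
\[
\Phi_v(t)=\frac12\sum_j\{\log(1+\lambda_j/t)-s_j(t)+v_js_j(t)^2\}.
\]
Thus $\Phi_v=\Phi$ for $v_j\equiv1$, and $\Phi_v=\Phi-J(\cdot,t_1)$ for $v_j=v_j^*:=1-s_j(t_1)+s_j(t_1)^2$. We write $\Phi_x$ for the choice $v_j=\xi_j(x)^2$. Differentiation gives
\begin{equation}\label{der}
-t\Phi_v'(t)=\tfrac12\sum_js_j(t)^2\{1+2v_j(1-s_j(t))\}\ge\tfrac12N(t).
\end{equation}
Since $\log(1+\lambda_j/t)-s_j\ge s_j^2/2$, and since we may keep any finite number of terms,
\begin{equation}\label{low}
\Phi_v(t)\ge\tfrac14N(t)+\tfrac12\sum_jv_js_j(t)^2,\qquad \Phi_v(t)\ge q\log(1/t)-C_q\quad\text{for every }q\in\mathbb{N},
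\end{equation}
with $C_q$ independent of $v$. Hence $\Phi_v$ decreases from $\infty$ to $0$, the scales (\ref{scales}) are well defined, and the first two claims in (\ref{slow}) hold. Also $t_*<t_0$, because $J>0$. The remaining claim follows from
\[
\tfrac12N(t_0)\log(t_0/t_*)\le\Phi_{v^*}(t_*)-\Phi_{v^*}(t_0)=J(t_0,t_1)\le\tfrac18N(t_0).
\]

Next let $T_x(y)=\|y-x\|^2/2$ and $F_x(z)=\mu(T_x\le z)$. Gaussian measures are log-concave \citep{bor74}. Therefore $r\mapsto\mu(B(x,r))$ is log-concave, and so is $F_x$. The characteristic function of $T_x$ at $w$ is bounded by $\prod_j(1+w^2\lambda_j^2)^{-1/4}$, so $F_x$ is continuously differentiable. On $(0,\infty)$ we have $0<F_x<1$, and then log-concavity gives $F_x'>0$.

For a \emph{level} $\ell>0$, define $z_x(\ell)$ by $F_x(z_x(\ell))=e^{-\ell}$. Let $r_x(\ell)=\sqrt{2z_x(\ell)}$, and let $\mu_{x,\ell}$ be $\mu$ conditioned on $B(x,r_x(\ell))$. Inclusions between balls show that
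\begin{equation}\label{rad}
r_x(\ell)\le\|x\|+C\quad(\ell\ge1),\qquad r_y(\ell)\le r_x(\ell)+\|x-y\|,\qquad \lim_{\ell\to\infty}r_x(\ell)=0 .
\end{equation}
The \emph{local scale} is
\[
\tau(x,\ell)=-z_x'(\ell)=\frac{F_x(z_x(\ell))}{F_x'(z_x(\ell))}.
\]
It is nonincreasing in $\ell$. By Fubini's theorem and a change of variable,
\begin{equation}\label{taubar}
\bar\tau(x,\ell):=\int(z_x(\ell)-T_x)\,d\mu_{x,\ell}=\int_0^\infty e^{-w}\tau(x,\ell+w)\,dw\ \ge\ \tfrac12\tau(x,\ell+1).
\end{equation}

\begin{lemma}\label{known}
(\citealt{jr51}; \citealt{bc15}) Let $V$ have a log-concave density $f$ on $\mathbb{R}$, with standard deviation $\sigma$ and a mode $w_0$. Then $|\E V-w_0|\le\sqrt3\,\sigma$ and $1/\sqrt{12}\le\sigma f(w_0)\le1$.
\end{lemma}

\begin{lemma}\label{tilt}
Let $x\in\cH$ and $t,\ell>0$, and put $S_t(x)=4\{1+N(t)+Q_t(x)\}^{1/2}$.
\begin{itemize}
\item[(i)] If $\tau(x,\ell)\ge t$, then $\ell\le\Phi_x(t)+S_t(x)$. If $\tau(x,\ell)\le t$, then $\ell\ge\Phi_x(t)-S_t(x)$.
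\item[(ii)] For $\ell\ge2$ and every $\epsilon>0$, $c_\epsilon e^{-\epsilon\ell}\le\tau(x,\ell)\le C(1+\|x\|)^2$.
\item[(iii)] Let $s_j'=s_j(\tau(x,\ell))$ and $\bar Q=\sum_js_j(t)^2\{1-s_j'+s_j'^2\xi_j(x)^2\}$. For $|\theta|\le1/4$,
\[
\int e^{\theta(Q_t-\bar Q)}d\mu_{x,\ell}\le C\Lambda(x)^{1/2}\exp\{4\theta^2(N(t)+Q_t(x))\}.
\]
\end{itemize}
The constants do not depend on $x$, $t$ or $\ell$.
\end{lemma}

\begin{proof}
(i) Write $s_j=s_j(t)$ and $\xi_j=\xi_j(x)$. Let $G_{x,t}$ be the probability measure $Z^{-1}e^{-T_x/t}\mu$. Under it the $\xi_j(y)$ are independent $N(s_j\xi_j,1-s_j)$, and
\[
-\log Z=\tfrac12\sum_j\{\log(1+\lambda_j/t)+s_j\xi_j^2\}.
\]
Let $V$ be the sum of $T_x(y)/t$, with $y\sim G_{x,t}$, and an independent standard exponential variable. Then
\[
\E V=1+\tfrac12\sum_j\{s_j+s_j(1-s_j)\xi_j^2\},\qquad
\sigma^2:=\Var V=1+\sum_js_j^2\{\tfrac12+(1-s_j)\xi_j^2\}.
\]
In particular, $-\log Z-\E V+1=\Phi_x(t)$ and $1\le\sigma\le S_t(x)/4$.

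The density of $V$ is $f(w)=Z^{-1}e^{-w}F_x(tw)$, which is log-concave. Its modes are exactly the points $w_0=z_x(\ell_0)/t$ with $\tau(x,\ell_0)=t$, and there is at least one. At any of them, $\ell_0=-\log Z-w_0-\log f(w_0)$. Lemma \ref{known} gives
\[
|\ell_0-\Phi_x(t)|\le1+\sqrt3\,\sigma+\log(\sqrt{12}\,\sigma)\le4\sigma .
\]
Both implications now follow from the monotonicity of $\tau(x,\cdot)$.

(ii) The first bound in (\ref{low}) gives $S_t(x)\le\Phi_x(t)/2+C$. Part (i) with $t=\tau(x,\ell)$ then yields $\Phi_x(t)\le2\ell+C$, and the second bound in (\ref{low}) gives the lower estimate. For the upper estimate, use $\tau(x,\ell)\le\int_1^2\tau(x,w)\,dw\le z_x(1)$ and (\ref{rad}).

(iii) Use the construction in (i) at the scale $t'=\tau(x,\ell)$, with $w_0=z_x(\ell)/t'$. Let $\tilde f$ be the density of $V$ when $y$ is drawn instead from the law proportional to $e^{\theta Q_t}G_{x,t'}$. Then
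\begin{equation}\label{ratio}
\int e^{\theta Q_t}d\mu_{x,\ell}=\frac{\tilde f(w_0)}{f(w_0)}\int e^{\theta Q_t}dG_{x,t'} .
\end{equation}
The probability measure $\tilde\mu\propto e^{\theta Q_t}\mu$ is Gaussian, so $\tilde f(w)\propto e^{-w}\tilde\mu(T_x\le t'w)$ is log-concave. Under the new law of $y$, the scores are independent Gaussian variables with variances at least $\frac23(1-s_j')$. Hence the new variance of $V$ is at least $1+\frac29N(t')$. Lemma \ref{known} gives
\[
\frac{\tilde f(w_0)}{f(w_0)}\le C\left(\frac{1+N(t')+Q_{t'}(x)}{1+N(t')}\right)^{1/2}\le C\Lambda(x)^{1/2}.
\]
Finally, if $\xi\sim N(b,v)$ and $v,w\in[0,1]$, then
\[
\log\E e^{\theta w\xi^2}=-\tfrac12\log(1-2\theta wv)+\frac{\theta wb^2}{1-2\theta wv}\le\theta w(v+b^2)+4\theta^2w(1+b^2).
\]
Apply this to each coordinate in (\ref{ratio}), with $w=s_j(t)^2$.
\end{proof}

The population smoothers are the Markov kernels
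\[
P_u(x,dy)\propto K_u\big(\|y-x\|/r_x(L_u)\big)\,\mu(dy),\qquad P^Cf=\frac{P_0(\Delta_1f)}{P_0\Delta_1}.
\]
Let $\mu^*=\mu P_1$ be the law of a neighbour of a typical curve; it depends on $n$. By (\ref{rad}), all moments of the norm under $\mu^*$ are bounded in $n$. For the same reason, $y\mapsto r_y(L_u)$ tends to zero in $L^q(\mu)$ and in $L^q(\mu^*)$, for all $q<\infty$ and $u=0,1,2$.

\begin{lemma}\label{mix}
One can sample from $P_u(x,\cdot)$ by drawing a random level $\ell\ge L_u$ and then sampling from $\mu_{x,\ell}$. The level satisfies $P(\ell>L_u+w\,|\,x)\le Ce^{-w}$ for $w\ge0$, uniformly in $x$ and $n$.
\end{lemma}

\begin{proof}
Let $r=r_x(L_u)$ and $M(s)=\mu(B(x,s))$. Write $K_u(v)=\kappa([v,1])$ for a finite measure $\kappa$ on $(0,1]$. Draw $v$ from the law proportional to $M(vr)\kappa(dv)$, and set $\ell=-\log M(vr)$. This gives the representation.

If $K_u(1)>0$, the tail probability is at most $e^{-w}K_u(0)/K_u(1)$. Otherwise $\kappa$ has a density bounded above and away from zero. Let $r'=r_x(L_u+w)$. Log-concavity gives $M(r'-s)/M(r')\le M(r-s)/M(r)$ for $0\le s\le r'$. Integrating, $\int_0^{r'}M\le e^{-w}\int_0^rM$, which proves the bound.
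\end{proof}

The next lemma shows that the local scale is asymptotically deterministic, with one value at a typical curve and another at a neighbour.

\begin{lemma}\label{conc}
Let $(\mu_n,L,\bar t)$ be one of $(\mu,L_0,t_0)$, $(\mu,L_1,t_1)$ and $(\mu^*,L_0,t_*)$. For fixed $w\ge0$ and $q<\infty$,
\[
\|\tau(\cdot,L+w)/\bar t-1\|_{L^q(\mu_n)}\to0 .
\]
\end{lemma}

\begin{proof}
Let $v_j=1$ in the first two cases and $v_j=v_j^*$ in the third, and put $N_v(t)=\sum_jv_js_j(t)^2$. Then $\Phi_v(\bar t)=L$ and $\Phi_y(t)=\Phi_v(t)+\frac12(Q_t(y)-N_v(t))$. We first deduce the lemma from two properties:
\begin{gather}
(Q_t-N_v(t))/N(t)\to0\ \text{ in $\mu_n$-probability, for each sequence }t=t(n)\to0;\label{F1}\\
\int e^{Q_t/16}d\mu_n\le Ce^{N(t)}\ \text{ for all }t>0.\label{F2}
\end{gather}

\emph{Convergence in probability.} Take $t=\bar te^{\pm\epsilon}$. By (\ref{der}),
\[
\pm(L-\Phi_v(t))\ge\tfrac12\epsilon e^{-2\epsilon}N(t),
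\]
and $N(t)\to\infty$. By (\ref{F1}), both $\Phi_y(t)-\Phi_v(t)$ and $S_t(y)$ are $o_P(N(t))$ for $y\sim\mu_n$. Lemma \ref{tilt}(i) shows that $\bar te^{-\epsilon}<\tau(y,L+w)<\bar te^{\epsilon}$ with probability tending to one.

\emph{Moments.} By monotonicity it suffices to bound all moments of $\tau(\cdot,L)/\bar t$. Suppose that $t>\bar t$, $N(t)\ge1$ and $\tau(y,L)\ge t$. Then (\ref{der}) and Lemma \ref{tilt}(i) give
\[
\tfrac12N(t)\log(t/\bar t)\le L-\Phi_v(t)\le8\{N(t)+Q_t(y)\}.
\]
By (\ref{F2}), this event has probability at most $C\exp\{-N(t)(c\log(t/\bar t)-C)\}$. Given $q$, we can therefore choose a fixed $t^\circ>0$, with $N(t^\circ)$ large, such that
\[
\mu_n(\tau(\cdot,L)\ge t)\le C(\bar t/t)^{2q}\qquad\text{for }C\bar t\le t\le t^\circ .
\]
This bounds the $q$th moment of $\tau/\bar t$ on $\{\tau\le t^\circ\}$. On the complement, Lemma \ref{tilt}(ii) and the Cauchy--Schwarz inequality bound it by $C_q\bar t^{-q}(\bar t/t^\circ)^q=O(1)$.

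\emph{Proof of (\ref{F1}) and (\ref{F2}).} Under $\mu$, the variable $Q_t$ has mean $N(t)$ and variance at most $2N(t)$, and $\int e^{Q_t/4}d\mu\le e^{N(t)/2}$. This completes the first two cases.

In the third case, draw $x\sim\mu$, then $\ell$ as in Lemma \ref{mix} with $u=1$, and then $y\sim\mu_{x,\ell}$. Note that $\bar Q\le N(t)+Q_t(x)$. Lemma \ref{tilt}(iii) with $\theta=1/16$ and the Cauchy--Schwarz inequality give
\[
\E e^{Q_t(y)/16}\le C\,\E\big[\Lambda(x)^{1/2}e^{(N(t)+Q_t(x))/8}\big]\le Ce^{N(t)},
\]
which is (\ref{F2}). The same lemma with $\theta=\pm N(t)^{-1/2}$ gives $Q_t(y)-\bar Q=O_P(N(t)^{1/2})$ when $t\to0$.

By the second case, the tightness of $\ell-L_1$ and monotonicity, $\tau(x,\ell)/t_1\to1$ in probability. Hence $\sup_j|s_j'-s_j(t_1)|\to0$ in probability, and
\[
\bar Q=\sum_js_j(t)^2\{1-s_j(t_1)+s_j(t_1)^2\xi_j(x)^2\}+o_P(N(t)).
\]
The sum has mean $N_v(t)$ and variance at most $2N(t)$. This proves (\ref{F1}).
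\end{proof}

\begin{lemma}\label{gen}
Let $f\in\cS$ and $q<\infty$. The following limits hold in $L^q(\mu)$.
\begin{itemize}
\item[(i)] $(P_1f-f)/t_1\to\cL f$ and $(P^Cf-f)/t_0\to\cL^Cf$.
\item[(ii)] Let $\varphi$ be bounded and continuous, and let $\varphi_n$ be uniformly bounded with $\varphi_n-\varphi\to0$ in $\mu^*$-probability. Then $P_1\{\varphi_n(P^Cf-f)\}/t_*\to\varphi\,\cL^Cf$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x$ and $\ell$, and let $r=r_x(\ell)$ and $B=B(x,r)$. Put
\[
y^v=x+v(y-x),\qquad h(y)=\int_0^1h_f(y^v)\,dv,\qquad \Psi=(z_x(\ell)-T_x)_+ .
\]
Using subscripts for coordinates in the basis $(e_j)$, we have $f(y)-f(x)=\sum_j\lambda_j(y_j-x_j)h_j(y)$. The function $\Psi$ is bounded and Lipschitz, with $\partial_j\Psi=-(y_j-x_j)1_B$ a.e. Gaussian integration by parts in the $j$th coordinate, applied to $\Psi h_j$, gives
\[
\int_B\lambda_j(y_j-x_j)h_j\,d\mu=\int\Psi\,(\lambda_j\partial_jh_j-y_jh_j)\,d\mu .
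\]
Summing over $j$ by dominated convergence, we obtain the exact formula
\begin{equation}\label{mvf}
\int f\,d\mu_{x,\ell}-f(x)=\int\Psi(y)\int_0^1\big\{v\tr\nabla^2f(y^v)-\langle y,h_f(y^v)\rangle\big\}\,dv\;\mu_{x,\ell}(dy).
\end{equation}
The inner integral differs from $\cL f(x)$ by at most $C\{\omega_f(r)+(1+\|x\|)r\}$, where $\omega_f$ is the bounded modulus of continuity of the derivative of $h_f$.

Now average (\ref{mvf}) over the level of Lemma \ref{mix}. This gives
\[
P_uf(x)-f(x)=\tau_u(x)\{\cL f(x)+R_n(x)\},\qquad \tau_u(x)=\E\{\bar\tau(x,\ell)|x\},
\]
where $R_n\to0$ in every $L^q(\mu)$ and $L^q(\mu^*)$. By (\ref{taubar}) and Lemma \ref{mix}, for every $w>0$,
\[
(1-Ce^{-w/2})\,\tau(x,L_u+w)\le\tau_u(x)\le\tau(x,L_u).
\]
Lemma \ref{conc} and H\"older's inequality therefore yield
\[
\Big\|\frac{P_uf-f}{t_u}-\cL f\Big\|_{L^q(\mu)}\to0\quad(u=0,1),\qquad
\Big\|\frac{P_0f-f}{t_*}-\cL f\Big\|_{L^q(\mu^*)}\to0 .
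\]
In both statements $(P_0,\cL)$ can be replaced by $(P^C,\cL^C)$, because
\[
P^Cf-f=\frac{(P_0-\mathrm{Id})(\Delta_1f)-f\,(P_0-\mathrm{Id})\Delta_1}{P_0\Delta_1},
\qquad \cL(\Delta_1f)-f\cL\Delta_1=\Delta_1\cL^Cf .
\]
This proves (i).

It also shows that $\varphi_n(P^Cf-f)/t_*-\psi\to0$ in $L^q(\mu^*)$, where $\psi=\varphi\cL^Cf$. By Jensen's inequality, $P_1$ is a contraction from $L^q(\mu^*)$ to $L^q(\mu)$. The function $\psi$ is continuous and grows at most linearly, so $P_1\psi\to\psi$ in $L^q(\mu)$ by (\ref{rad}) and dominated convergence. This proves (ii).
\end{proof}

Let $k=\min_uk_u$. We call a quantity \emph{negligible} if it is $O_P(n^\epsilon k^{-1/2})$ for every $\epsilon>0$. By (A4) and (\ref{slow}), a negligible quantity is $o_P(t_0^2)$ and $o_P(t_1^2)$.

\begin{lemma}\label{samp}
Let $(V_i,\delta_i,\cX_i)$ be i.i.d., where $V$ may depend on $n$ and each of its moments is bounded in $n$. If $v(\chi)=\E(V|\cX=\chi)$ is uniformly bounded, then
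\[
\max_{i\le n}|W_uV(\cX_i)-P_uv(\cX_i)|+\|W_uV-P_uv\|_{L^2(\mu)}
\]
is negligible. The same holds for $W^C$ and $P^C$, with $v(\chi)=\E(V|\cX=\chi,\delta=1)$.
\end{lemma}

\begin{proof}
Call an event \emph{rare} if its probability is $O(n^{-q})$ for every $q$. For fixed $\epsilon>0$, the events $\{\|\cX\|>\log n\}$ and $\{\max_i|V_i|>n^\epsilon\}$ are rare. Fix $x$ with $\|x\|\le\log n$; all bounds below are uniform in such $x$. Put $r=r_x(L_u)$, $H=H_{k_u,x}$, $d_i=\|\cX_i-x\|$ and $w_n=k_u^{-1/2}\log n$.

By Chernoff's bound, outside a rare event,
\[
r_x(L_u+w_n)\le H\le r_x(L_u-w_n),
\]
and the shell between these two radii contains at most $Ck_uw_n$ sample points. Lemma \ref{tilt}(ii) and (\ref{taubar}) give
\[
|H^2-r^2|\le Cw_n\log^2n,\qquad r^2/2\ge\bar\tau(x,L_u)\ge n^{-o(1)}.
\]
Thus $|H/r-1|\le n^{o(1)}k_u^{-1/2}$. Using the Lipschitz property in the inner ball and boundedness in the shell, we get
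\begin{equation}\label{swap}
\sum_i|K_u(d_i/H)-K_u(d_i/r)|\le n^{o(1)}k_u^{1/2}.
\end{equation}

Truncating $V$ at $n^\epsilon$ changes the expectations below by $O(n^{-q})$ for every $q$. Bernstein's inequality then gives, outside a rare event,
\begin{equation}\label{bern}
\Big|\sum_iK_u(d_i/r)V_i-n\E\{K_u(d_1/r)V_1\}\Big|\le n^{\epsilon+o(1)}k_u^{1/2},
\end{equation}
and the same bound without $n^\epsilon$ for $V\equiv1$. By (A3), $K_u(s)\ge c(1-s^2)$ on $[0,1]$. Hence
\[
n\E K_u(d_1/r)\ge c\,k_u\bar\tau(x,L_u)/z_x(L_u)\ge k_un^{-o(1)}.
\]
Together with (\ref{swap}) and (\ref{bern}), this gives $|W_uV(x)-P_uv(x)|\le n^{\epsilon+o(1)}k_u^{-1/2}$ outside a rare event.

The bound persists conditionally on $\cX_i=x$, since one observation changes the counts by at most one and the sums by $O(n^\epsilon)$. Applied to $\delta V$ and $\delta$, it also holds for $W^C$, because $\inf\Delta_1>0$. A union bound gives the claim for the maximum over $i$. The $L^2(\mu)$ claim follows from Fubini's theorem and the Cauchy--Schwarz inequality, since on the rare events the difference is at most $\max_i|V_i|+\sup|v|$.
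\end{proof}

\subsection{Proof of Theorem \ref{th1}}

The sign $\simeq$ denotes equality up to a negligible term, uniformly in $i$ when an index is present. Define the uniformly bounded functions
\[
b^C=P^Cm-m,\qquad \bc^C=P^C\bg^C-\bg^C,\qquad \bc=P_1\bg-\bg .
\]
By (\ref{MAR}) and the definitions,
\begin{equation}\label{orth}
\E(\varepsilon|X,\cX,\delta)=0,\qquad \E(\eta|\cX)=0,\qquad \E(\delta\eta^C|\cX)=0,\qquad \E(\delta\eta|\cX)=\bD(\cX).
\end{equation}

\noindent\emph{Proof of Theorem \ref{th1}(i).} Lemma \ref{samp} gives
\[
\widetilde X_i^C\simeq\eta_i^C-\bc^C(\cX_i),\qquad \widetilde Y_i^C-\widetilde X_i^{C\top}\bb\simeq\varepsilon_i-b^C(\cX_i).
\]
After these substitutions, the averages defining $\hb^C$ have i.i.d.\ terms with bounded variances. They are therefore within $O_P(n^{-1/2})$ of their means. By (\ref{orth}),
\begin{equation}\label{gam}
\bga:=\hb^C-\bb\simeq\{\bS_0+\E(\Delta_1\bc^C\bc^{C\top})\}^{-1}\E(\Delta_1\bc^Cb^C).
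\end{equation}
Lemma \ref{gen}(i) now gives $\bga=t_0^2\bB+o_P(t_0^2)$. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th1}(ii) and (iii).} Let $a_n=1$, $0$ or $1/P_2\Delta_1$ for $A=I$, $R$ or $IP$. These functions are uniformly bounded, and $\widehat a_i\simeq a_n(\cX_i)$. Since $\Delta_1$ is Lipschitz, $|a_n(y)-a(y)|\le Cr_y(L_2)$. Thus $a_n-a\to0$ in probability under both $\mu$ and $\mu^*$.

The error of the $i$th complete-case fitted value is
\[
X_i^\top\bga+\widehat m^C(\cX_i)-m(\cX_i)\simeq b^C(\cX_i)+(\eta_i^C-\bc^C(\cX_i))^\top\bga .
\]
By (A5), $\max_i(|X_i|+|\varepsilon_i|)=O_P(n^\epsilon)$ for every $\epsilon>0$. Hence
\begin{equation}\label{Z}
Y_i^A-X_i^\top\bb\simeq Z_i+U_i^\top\bga,
\end{equation}
where
\[
Z=m+a_n\delta\varepsilon+(1-a_n\delta)b^C,\qquad U=(1-a_n\delta)(\eta^C-\bc^C).
\]
The conditional means of $Z$ and $U$ given $\cX$ are the uniformly bounded functions
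\[
\bar Z=m+(1-a_n\Delta_1)b^C,\qquad \bar U=\bg-\bg^C-(1-a_n\Delta_1)\bc^C .
\]
The smoother $W_1$ is linear and does not increase the maximum norm. We may thus apply Lemma \ref{samp} separately to $X$, $Z$ and $U$, and then replace averages by means as before. Using $\E(\eta|\cX)=0$, we obtain
\begin{equation}\label{master}
\begin{split}
\{\bS_1+\E(\bc\bc^\top)\}(\hb^A-\bb)\simeq{}&\E(\eta Z)+\E(\eta U^\top)\bga\\
&+\E\{\bc\,(P_1\bar Z-\bar Z)\}+\E\{\bc\,(P_1\bar U-\bar U)^\top\}\bga .
\end{split}
\end{equation}
The matrix on the left tends to $\bS_1$. We evaluate the four terms on the right in turn.

By (\ref{orth}) and Lemma \ref{gen}(i), the first term is
\begin{equation}\label{first}
\E(\eta Z)=-\E(a_n\bD\,b^C)=-t_0\E(a\bD\,\cL^Cm)+o(t_0).
\end{equation}
It is exactly zero if $A=R$ or $\bD\equiv0$.

Since $\eta-\eta^C$ is a function of $\cX$, (\ref{orth}) gives $\E(\eta\eta^{C\top})=\bS_1$ and $\E(a_n\delta\eta\eta^{C\top})=\E(a_n\delta\eta^C\eta^{C\top})$. Hence $\E(\eta U^\top)\to\bS_A$, and the second term is $t_0^2\bS_A\bB+o_P(t_0^2)$.

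By Lemma \ref{gen}, $\bc=t_1\cL\bg+o(t_1)$ in $L^2(\mu)$. In the same norm,
\begin{align}
\bar Z-m&=t_0(1-a\Delta_1)\cL^Cm+o(t_0),\notag\\
P_1\bar Z-m&=t_1\cL m+t_*(1-a\Delta_1)\cL^Cm+o(t_0+t_1).\label{PZ}
\end{align}
So the third term equals
\[
t_1^2\E(\cL\bg\,\cL m)-t_1(t_0-t_*)\E\{(1-a\Delta_1)\cL\bg\,\cL^Cm\}+o(t_0^2+t_1^2).
\]

The fourth term is $O_P(t_1t_0^2)=o_P(t_0^2)$. Substituting the four terms in (\ref{master}) proves (ii) and (iii). $\Box$

\subsection{Proof of Theorem \ref{th2}}

By Lemma \ref{samp} and (\ref{Z}), up to terms that are negligible in $L^2(\mu)$,
\[
\widehat m^C\simeq P^Cm-(P^C\bg^C)^\top\bga,\qquad
\widehat m^A\simeq P_1\bar Z+(P_1\bar U)^\top\bga-(P_1\bg)^\top(\hb^A-\bb).
\]
Since $\bga=O_P(t_0^2)$, part (i) follows from Lemma \ref{gen}(i). Part (ii) follows from (\ref{PZ}), Theorem \ref{th1}(ii) and the convergence $P_1\bg\to\bg$. $\Box$

\subsection{Proof of Theorem \ref{th3}}

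Under independence, $\bg$, $\bg^C$, $\Delta_1$ and $\bD$ are constant. Therefore $\bc=\bc^C=0$, $\cL^C=\cL$, $\bS_1=\Var(X)$ and $\bD=\Cov(X,\delta)$. By (\ref{gam}), $\bga$ is negligible, and (\ref{master}) reduces to
\[
\bS_1(\hb^A-\bb)\simeq\E(\eta Z).
\]
For $A=R$ the right-hand side is zero, which proves (i).

Gaussian integration by parts gives $\E\langle\cX,h_m(\cX)\rangle=\E(\tr\nabla^2m)$, so that $\E(\cL m)=-\frac12\E(\tr\nabla^2m)$. Part (ii) now follows from (\ref{first}). $\Box$

\subsection{Proof of Theorem \ref{th4}}

\noindent\emph{Proof of Theorem \ref{th4}(i).} Define $\bar\Phi$ and $\bar J$ like $\Phi$ and $J$, with the sum over the eigenvalues replaced by an integral against $\alpha c^\alpha\lambda^{-1-\alpha}d\lambda$ on $(0,\infty)$. Since $\lambda_j\sim cj^{-\nu}$, a Riemann sum approximation in the variable $h^\alpha j$ gives
\[
h^\alpha\Phi(ht)\to\bar\Phi(t),\qquad h^\alpha J(ht,ht')\to\bar J(t,t')\qquad(h\to0),
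\]
locally uniformly in $t,t'>0$.

Put $c_\alpha=c^\alpha\pi\alpha/\sin(\pi\alpha)$. Beta integrals give
\begin{equation}\label{Phibar}
2\bar\Phi(t)=c_\alpha(\alpha^{-1}-\alpha)t^{-\alpha}.
\end{equation}
For $\bar J$, insert the identity
\[
\frac{1}{(\lambda+t)^{2}(\lambda+t')^{2}}=6\int_0^1\frac{v(1-v)\,dv}{\{\lambda+(1-v)t+vt'\}^{4}}
\]
and integrate over $\lambda$. The result is
\begin{equation}\label{Jbar}
2\bar J(t,t')=c_\alpha\,\alpha(1-\alpha)(2-\alpha)\,t'\int_0^1\frac{v(1-v)\,dv}{\{(1-v)t+vt'\}^{1+\alpha}} .
\end{equation}

Formula (\ref{Phibar}) gives the asymptotics of $t_u$, and hence $t_1/t_0\to\zeta$. Now take $h=t_0$. By (\ref{scales}) and (\ref{slow}), every limit point $\rho$ of $t_*/t_0$ lies in $[e^{-1/4},1]$ and satisfies
\begin{equation}\label{lim}
\bar\Phi(\rho)-\bar J(\rho,\zeta)=\bar\Phi(1).
\end{equation}
This is equation (\ref{rho}). The left-hand side of (\ref{lim}) is strictly decreasing in $\rho$, by the computation in (\ref{der}), so the solution is unique. $\Box$

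\medskip
\noindent\emph{Proof of Theorem \ref{th4}(ii).} Here $\Delta_1$ is constant, $\bg^C=\bg$ and $\cL^C=\cL$. Also $\bS_R=\bS_1$ and $\bB=\bS_1^{-1}\E(\cL\bg\,\cL m)$, so $\bB\ne0$ implies $\cL m\ne0$ in $L^2(\mu)$. Theorems \ref{th1} and \ref{th2} give
\[
\widehat m^R-m=(t_1+t_*)\cL m+o_P(t_0),\qquad
\hb^R-\bb=\{t_0^2+t_1(t_1+t_*-t_0)\}\bB+o_P(t_0^2).
\]
Both coefficients are positive. Dividing the norms by those of the complete-case errors gives the stated limits. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th4}(iii).} We need the sign of $\zeta+\rho-1$. Put
\[
\Theta=\frac{\bar J(\rho,\zeta)}{\bar\Phi(\rho)-\bar\Phi(\rho+\zeta)} .
\]
Since $\bar\Phi$ is strictly decreasing, (\ref{lim}) shows that $\zeta+\rho-1$ has the same sign as $1-\Theta$.

Let $w=\zeta/\rho$, let $V_0$ be uniform on $(0,1)$, and let $V_1$ have the density $(1-\alpha)(2-\alpha)v(1-v)^{-\alpha}$ on $(0,1)$. Formulas (\ref{Phibar}) and (\ref{Jbar}) can be written as
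\begin{align*}
2\{\bar\Phi(\rho)-\bar\Phi(\rho+\zeta)\}&=c_\alpha(1-\alpha^2)\,\zeta\rho^{-1-\alpha}\,\E\big[(1+wV_0)^{-1-\alpha}\big],\\
2\bar J(\rho,\zeta)&=c_\alpha\,\alpha\,\zeta\rho^{-1-\alpha}\,\E\big[\{1+wV_1/(1-V_1)\}^{-1-\alpha}\big].
\end{align*}
Consequently,
\[
\Theta=\frac{\nu}{\nu^2-1}\cdot\frac{\E\big[\{1+wV_1/(1-V_1)\}^{-1-\alpha}\big]}{\E\big[(1+wV_0)^{-1-\alpha}\big]} .
\]
The density of $V_1$ is increasing, so $V_1$ is stochastically larger than $V_0$. Also $V_1/(1-V_1)>V_1$. The second factor is therefore strictly less than $1$ for every $w>0$. It tends to $1$ as $\zeta\to0$, by dominated convergence and the bound $w\le e^{1/4}\zeta$.

If $\nu\ge(1+\sqrt5)/2$, the first factor is at most $1$, so $\Theta<1$ and $\zeta+\rho>1$ for all $\zeta$. If $\nu<(1+\sqrt5)/2$, the first factor exceeds $1$, so $\Theta>1$ and $\zeta+\rho<1$ for all small $\zeta$. $\Box$

\begin{thebibliography}{99}

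\bibitem[Abadie and Imbens(2006)]{ai06} Abadie A, Imbens GW (2006) Large sample properties of matching estimators for average treatment effects. Econometrica 74:235--267

\bibitem[Aneiros and Novo(2026)]{an26} Aneiros G, Novo S (2026) kNN estimation in semi-functional partial linear regression with missing responses at random. arXiv preprint, June 2026

\bibitem[Aneiros-P\'erez and Vieu(2006)]{av06} Aneiros-P\'erez G, Vieu P (2006) Semi-functional partial linear regression. Statist Probab Lett 76:1102--1110

\bibitem[Bobkov and Chistyakov(2015)]{bc15} Bobkov SG, Chistyakov GP (2015) On concentration functions of random variables. J Theoret Probab 28:976--988

\bibitem[Borell(1974)]{bor74} Borell C (1974) Convex measures on locally convex spaces. Ark Mat 12:239--252

\bibitem[Bronski(2003)]{bro03} Bronski JC (2003) Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. J Theoret Probab 16:87--100

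\bibitem[Chowdhury and Chaudhuri(2020)]{cc20} Chowdhury J, Chaudhuri P (2020) Convergence rates for kernel regression in infinite-dimensional spaces. Ann Inst Statist Math 72:471--509

\bibitem[Dagdoug and Haziza(2026)]{dh26} Dagdoug M, Haziza D (2026) Machine learning methods for finite population parameter estimation in survey sampling. arXiv:2604.01160

\bibitem[Dereich(2003)]{der03} Dereich S (2003) Small ball probabilities around random centers of Gaussian measures and applications to quantization. J Theoret Probab 16:427--449

\bibitem[Dereich and Lifshits(2005)]{dl05} Dereich S, Lifshits MA (2005) Probabilities of randomly centered small balls and quantization in Banach spaces. Ann Probab 33:1397--1421

\bibitem[Ferraty et al.(2007)]{fmv07} Ferraty F, Mas A, Vieu P (2007) Nonparametric regression on functional data: inference and practical aspects. Aust N Z J Stat 49:267--286

\bibitem[Fukunaga and Hostetler(1975)]{fh75} Fukunaga K, Hostetler LD (1975) The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans Inform Theory 21:32--40

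\bibitem[H\"ormann and Strenger(2024)]{hs24} H\"ormann S, Strenger D (2024) Azadkia--Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732

\bibitem[Johnson and Rogers(1951)]{jr51} Johnson NL, Rogers CA (1951) The moment problem for unimodal distributions. Ann Math Statist 22:433--439

\bibitem[Koul et al.(2012)]{kms12} Koul HL, M\"uller UU, Schick A (2012) The transfer principle: a tool for complete case analysis. Ann Statist 40:3031--3049

\bibitem[Kudraszow and Vieu(2013)]{kv13} Kudraszow N, Vieu P (2013) Uniform consistency of $k$NN regressors for functional variables. Statist Probab Lett 83:1863--1870

\bibitem[Ling et al.(2019)]{lkvm19} Ling N, Kan R, Vieu P, Meng S (2019) Semi-functional partially linear regression model with responses missing at random. Metrika 82:39--70

\bibitem[Ling et al.(2020)]{lav20} Ling N, Aneiros G, Vieu P (2020) kNN estimation in functional partial linear modeling. Statist Papers 61:423--444

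\bibitem[Mack(1981)]{mack81} Mack YP (1981) Local properties of $k$-NN regression estimates. SIAM J Algebraic Discrete Methods 2:311--323

\bibitem[Radovanovi\'c et al.(2010)]{rni10} Radovanovi\'c M, Nanopoulos A, Ivanovi\'c M (2010) Hubs in space: popular nearest neighbors in high-dimensional data. J Mach Learn Res 11:2487--2531

\bibitem[Ting et al.(2010)]{thj10} Ting D, Huang L, Jordan MI (2010) An analysis of the convergence of graph Laplacians. In: Proceedings of the 27th International Conference on Machine Learning

\bibitem[Wang and Sun(2007)]{ws07} Wang Q, Sun Z (2007) Estimation in partially linear models with missing responses at random. J Multivariate Anal 98:1470--1493

\bibitem[Zhong et al.(2026)]{zkt26} Zhong Z, Korolev Y, Thorpe M (2026) Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515

\end{thebibliography}
\end{document}
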